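# Exactness of Differential IQC Analysis for Stable Nonlinear Systems with Convex LTI Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the differential integral quadratic constraint (IQC) test with frequency-dependent multipliers is necessary, as well as sufficient, for a nonlinear system in feedback with linear time-invariant uncertainty. The nominal system is time-invariant, satisfies mild smoothness conditions, and has finite incremental gain and an exponentially stable equilibrium. The uncertainty ranges over all stable transfer matrices with values in prescribed convex neighborhoods of zero, such as the unit ball of any complex block structure. When an arbitrary reference may be added to the uncertainty output, the best certified bound equals the worst-case incremental $L_2$ gain over finite-dimensional uncertainties. For one or two full blocks, scalar frequency weights suffice. For well-posed loops, the ordinary IQC stability test is exact as well. The proofs rest on an S-procedure for nonlinear systems that remains lossless with a separate constraint at every frequency.

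## I. Introduction

Integral quadratic constraints [1] certify robustness by separating a nominal system from its uncertainty with a quadratic form. If the uncertainty is linear time-invariant (LTI), the form may depend on frequency. This freedom remains when the nominal system is nonlinear [2]. Wang and Manchester [3] applied such constraints to the differential dynamics and obtained incremental gain bounds that hold about every reference. Their condition is sufficient. This leaves a basic question open: if no multiplier exists, is the nonlinear loop really fragile?

Earlier converse results assume a linear nominal system or allow a larger class of uncertainties. When both systems are LTI, general multipliers are exact [4], [5], and diagonal scalings are exact for small block structures [6]. For an LTI nominal system, constant scalings are exact against time-varying uncertainty [7], and dynamic scalings are exact against arbitrarily slowly varying uncertainty [8]. For nonlinear systems with fading memory, Shamma [9] proved that a small-gain condition is necessary against nonlinear time-varying perturbations. A comparison of such results is given in [10].

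There are reasons to expect a gap when the nominal system is nonlinear and the uncertainty is LTI. Along one periodic reference, robustness is a structured singular value problem with a block for each harmonic, as for sampled-data systems [11]. With many blocks, the scaled upper bound can be arbitrarily conservative [12]. Also, in the opposite configuration of a fixed LTI system and an uncertain slope-restricted nonlinearity, the O'Shea–Zames–Falb test is not necessary [13].

In this paper we show that there is no gap, for stable time-invariant nominal systems (Assumptions 2 and 3) and convex uncertainty sets (Assumption 1). The differential IQC test gives the exact worst-case incremental gain (Theorem 7). For well-posed loops, the ordinary test characterizes robust finite-gain stability (Theorem 8). As in [7], the proof concatenates trajectories. There, concatenation balances finitely many energy integrals. An LTI uncertainty must instead match the signals at each individual frequency. We show that the order and timing of the trajectories can be chosen to achieve this.

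The results concern the input-output inequality that the linear matrix inequality (LMI) of [3] is designed to verify. We do not claim that a Riemannian storage function always exists. Real parameters and pure delays lie outside our uncertainty class.

Section II gives background, and Section III proves the S-procedure. Section IV contains the robustness results, which Section V illustrates.

## II. Background

### A. Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix or the norm in $\mathcal L_2$, the space of real square-integrable signals on $\mathbb R_{\ge0}$. Signals are extended by zero to negative times. The Fourier transform of $z$ is $\hat z(\omega)$, its truncation to $[0,T]$ is $(z)_T$, and $\mathcal L_{2e}$ is the extended space. The standard basis vectors are $\mathbf e_i$. Transfer matrices satisfy $\Delta(\bar s)=\overline{\Delta(s)}$.

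### B. Differential Dynamics and $L_2$ Gain

The nominal system $G$ has input $u=\operatorname{col}(w,d)$, output $y=\operatorname{col}(v,e)$ and dynamics

$$\dot x=f(x,u),\qquad y=g(x,u),\qquad x(0)=0. \tag{1}$$

Along a solution, its differential dynamics are

$$\dot\delta_x=f_x\delta_x+f_u\delta_u,\qquad \delta_y=g_x\delta_x+g_u\delta_u,\qquad \delta_x(0)=0. \tag{2}$$

Let $\mathcal B$ be the set of signals $z=\operatorname{col}(v,w,e,d)$ generated by $u\in\mathcal L_2$. Let $\delta\mathcal B$ be the set of signals $\delta_z=\operatorname{col}(\delta_v,\delta_w,\delta_e,\delta_d)$ generated by $u,\delta_u\in\mathcal L_2$.

The *gain* of a map on $\mathcal L_2$ is the least $\gamma$ with $\|G(u)\|\le\gamma\|u\|$. Its *incremental gain* is its Lipschitz constant. For causal maps, both bounds also hold after truncation.

We call $G$ *contracting* if solutions exist for all initial states and $\mathcal L_{2e}$ inputs, the transition matrices of $f_x$ decay exponentially, uniformly over these solutions, and $f_u,g_x,g_u$ are bounded.

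### C. Integral Quadratic Constraints

The uncertainty is described by value sets $\mathcal K(\omega)$ in a complex subspace $\mathcal S\subset\mathbb C^{n_w\times n_v}$.

**Assumption 1.** The sets $\mathcal K(\omega)$ are compact, convex and Hausdorff continuous on $\mathbb R\cup\{\infty\}$. The set $\mathcal K(-\omega)$ is the complex conjugate of $\mathcal K(\omega)$. For some $k_0,k_1>0$, every $\mathcal K(\omega)$ contains the ball of radius $k_0$ about zero in $\mathcal S$ and lies in the ball of radius $k_1$.

This covers any arrangement of full and repeated complex blocks, with continuous positive frequency-dependent bounds.

Let $\boldsymbol\Delta$ be the set of $\Delta\in\mathbb H_\infty$ with $\Delta(j\omega)\in\mathcal K(\omega)$ almost everywhere, and let $\boldsymbol\Delta_r$ be its rational members. We give $\boldsymbol\Delta$ the metric of $L^2(d\omega/(1+\omega^2))$. By bounded convergence, $\boldsymbol\Delta$ is complete and $\Delta\mapsto\Delta v$ is continuous for each $v\in\mathcal L_2$.

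Let $\boldsymbol\Pi$ be the set of bounded measurable Hermitian multipliers such that, for almost every $\omega$, $\Pi(-\omega)=\overline{\Pi(\omega)}$ and

$$\begin{bmatrix}I\\X\end{bmatrix}^*\Pi(\omega)\begin{bmatrix}I\\X\end{bmatrix}\ge0\qquad\text{for all }X\in\mathcal K(\omega).$$

Each $\Delta\in\boldsymbol\Delta$ satisfies the IQC defined by $\Pi$. Being linear, it also satisfies the differential IQC of [3]. We write

$$\sigma_\Pi(z)=\frac1{2\pi}\int_{\mathbb R}\begin{bmatrix}\hat v\\\hat w\end{bmatrix}^*\Pi\begin{bmatrix}\hat v\\\hat w\end{bmatrix}d\omega .$$

For $\Pi\in\boldsymbol\Pi$ and $\eta>0$, expansion about $\operatorname{col}(v,Xv)$ and Young's inequality give $\kappa>0$ such that

$$\zeta^*\Pi(\omega)\zeta\ge-\eta|\zeta|^2-\kappa|w-Xv|^2,\qquad \zeta=\operatorname{col}(v,w),\quad X\in\mathcal K(\omega). \tag{3}$$

## III. A Lossless S-Procedure for LTI Uncertainty

This section uses only one property of the nominal system.

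**Definition 1.** A set $\mathcal Z\subset\mathcal L_2$ is *concatenable* if the following holds for all $z^1,\dots,z^m\in\mathcal Z$ and $\epsilon>0$. There are $P_0>0$ and pulses $p^i$ supported in $[0,P_0]$, with $\|p^i-z^i\|\le\epsilon$, such that every train

$$\sum_{k=1}^Lp^{i_k}(t-t_k),\qquad t_1\ge0,\quad t_{k+1}-t_k\ge P_0,$$

is within $\epsilon\sqrt L$ of an element of $\mathcal Z$.

**Theorem 1.** *Let Assumption 1 hold. Let $\mathcal Z$ be a concatenable set of signals $z=\operatorname{col}(v,w,e,d)$, let $Q$ be a real symmetric matrix, and let $\kappa>0$. Suppose that*

$$J_\Delta(z):=\langle z,Qz\rangle-\kappa\|w-\Delta v\|^2\le0 \tag{4}$$

*for all $z\in\mathcal Z$ and all $\Delta$ in a nonempty relatively open set $\mathcal U\subset\boldsymbol\Delta_r$. Then for every $\epsilon>0$ there is $\Pi\in\boldsymbol\Pi$ with*

$$\langle z,Qz\rangle+\sigma_\Pi(z)\le\epsilon\|z\|^2\qquad\text{for all }z\in\mathcal Z .$$

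We first construct rules for choosing and timing pulses. We then test (4) on the resulting trains, and finally obtain $\Pi$ by duality.

### A. Pulse Schedules

A *cube* $H$ is a finite vector space over $\mathbb F_2$. The Walsh coefficients of a function $A$ on $H$ are $\tilde A(\xi)=\mathbb E_h[A(h)\xi(h)]$, where $\xi:H\to\{\pm1\}$ is a character.

A *schedule* is a pair of maps $i:H\to\{1,\dots,N\}$ and $\tau:H\to\mathbb R$, which will select a pulse and its timing. Its $n$th harmonic is

$$a_n(h)=\exp(-jn\tau(h))\,\mathbf e_{i(h)}.$$

A *design* is a list of $N$ schedules $(i_l,\tau_l)$ on one cube. Their $n$th harmonics are the columns of an $N\times N$ matrix $A_n(h)$. Let $\mathbf A_n$ be the block row formed by all the matrices $\tilde A_n(\xi)$.

The next result aligns the Walsh coefficients with a different, arbitrary basis at each harmonic.

**Proposition 2.** *Let $K\ge1$ be an integer and $0<\eta<1$. For every sufficiently large power of two $N$ and all unitary $V_1,\dots,V_K\in\mathbb C^{N\times N}$, there is a design with the following properties.*

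1. *$\mathbf A_n\mathbf A_n^*=I$ for all $n\in\mathbb Z$.*
2. *For $1\le n\le K$, $\|\mathbf A_n-\mathbf B_n\|\le\eta$ for some matrix $\mathbf B_n$ whose columns are scalar multiples of columns of $V_n$.*

The proof repeats an operation that succeeds on a fixed fraction of the energy and merely rotates the rest. This pattern is analogous to Vaidman's scheme for nonlocal quantum measurement [14].

*Proof.* Write $N=2^q$. Identify the index set $\{1,\dots,N\}$ and the additive group $\mathbb F_2^q$ with the field $\mathbb F$ of order $N$.

*Step 1: initial design.* Take $H=\mathbb F$ and $i_l\equiv l$. Let $\tau_l(h)$ be $\pi/K$ times the number of ones in $h$. Then $\tilde A_n(\rho)=c_n(\rho)I$, where $|c_n|^2$ is the law of $q$ independent bits with mean $\sin^2(n\pi/2K)$.

These means are positive and distinct for $1\le n\le K$. By the law of large numbers, for large $q$ there are disjoint sets $T_1,\dots,T_K$ of nontrivial characters with

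$$\sum_{\rho\notin T_n}|c_n(\rho)|^2\le\eta^2/3. \tag{5}$$

*Step 2: three refinements.* Each refinement replaces $H$ by a product $H\times H'$. A character $\xi$ then has *descendants* $(\xi,\upsilon)$, whose coefficients will have the form

$$\tilde A_n(\xi)M(\upsilon),\qquad \sum_\upsilon M(\upsilon)M(\upsilon)^*=I. \tag{6}$$

Here $M$ may depend on $n$ and $\xi$. Thus property 1 is preserved. The restriction $\rho$ of $\xi$ to the initial cube $\mathbb F\subset H$ is called its *root*.

(a) Add a constant to each $\tau_l$, with $H'$ trivial. Then $M$ is diagonal and unitary. For one chosen $n\ge1$, it can be any such matrix.

(b) Take $H'=\mathbb F$. Define the new schedule $l$ at $(h,t)$ to be the old schedule $t$ at $h+tl$, where $tl$ is the field product. Then

$$M(\upsilon)=N^{-1/2}\operatorname{diag}(\upsilon(t))R_\rho,\qquad R_\rho=N^{-1/2}[\rho(tl)]_{t,l\in\mathbb F}.$$

The rows of $R_\rho$ have unit norm, so orthogonality of the $\upsilon$ gives (6). If $\rho\ne1$, then $R_\rho$ is unitary.

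(c) Let $H_0\subset H$ be the current cube or an earlier one. Let $s$ be a character of $H_0$ with nontrivial root, and take $H'=\mathbb F\times(\ker s)^{\mathbb F}$. Define the new schedule $l$ at $(h,t,(b_{t'})_{t'\in\mathbb F})$ to be the old schedule $l$ at $h+tl+b_t$. For $\upsilon=(\upsilon_*,(\upsilon_{t'}))$, the matrix $M(\upsilon)$ is diagonal, with

$$M_{ll}=\frac1N\sum_{t\in\mathbb F}\rho(tl)\,\upsilon_*(t)\,\mathbf 1\big[\upsilon_t=\xi|_{\ker s}\ \text{ and }\ \upsilon_{t'}=1\text{ for all }t'\ne t\big].$$

For fixed $l$, these are the Walsh coefficients of a sign function on $H'$, which gives (6). When $\rho\neq1$ there are two cases.

- If $\xi|_{H_0}=s$, the indicator does not depend on $t$. The characters $t\mapsto\rho(tl)$ are distinct, so $M$ has at most one nonzero entry.
- If $\xi|_{H_0}\ne s$, then $\xi$ is nontrivial on $\ker s$, because only $1$ and $s$ are trivial there. At most one $t$ contributes, so $M$ is a scalar multiple of a diagonal sign matrix.

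*Step 3: a finite list of words.* For $\rho\ne1$, finite products of $R_\rho$ and diagonal unitaries are dense in the unitary group. Indeed, their closure is a compact semigroup of unitaries, hence a group. Its complexified Lie algebra contains the diagonal matrices and $R_\rho\mathbf e_1\mathbf e_1^*R_\rho^*$, which has no zero entry. The algebra is invariant under conjugation by diagonal unitaries, and these act on the off-diagonal entries by distinct characters. It therefore contains every matrix unit.

Put $\eta'=\eta/\sqrt{3N}$. For each $\rho\ne1$, fix a finite $\eta'$-dense list of such products, called words. Let $\Lambda$ be the total number of pairs (root, word), and let $L$ bound the word lengths.

*Step 4: iteration.* A character with root in $T_n$ is *assigned* to $n$, and its *mass* is $|\tilde A_n(\xi)|^2$. Call it *open* if $\tilde A_n(\xi)=cW$ with $c$ scalar and $W$ unitary. Call it *closed* if the range of $\tilde A_n(\xi)$ lies in the span of a unit vector within $\eta'$ of a column of $V_n$.

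Initially every assigned character is open. By (6), the masses of the descendants sum to the mass of their parent. Descendants of closed characters are closed.

Let $\mu$ be the total open mass. Each open character has a word $O$ for its root with $\|WO-V_n\|\le\eta'$. Hence one pair (root, word) serves a collection of mass at least $\mu/\Lambda$. Apply this word using (a) and (b), for the $n$ determined by this root.

All descendants of open characters remain open. Among the descendants of the chosen collection, let $S$ consist of those for which every new $\upsilon$ is trivial. Their coefficients are multiples of the respective matrices $WO$. Their total mass is at least $\mu/(\Lambda N^L)$.

Let $H_0$ be the cube reached at this point, and apply (c) once for each $s\in S$. All descendants of $S$ become closed, and descendants of the other open characters remain open. The open mass is now at most $(1-\Lambda^{-1}N^{-L})\mu$. Repeat until it is at most $\eta^2/3$.

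*Step 5: conclusion.* In each closed block assigned to $n$, replace the spanning unit vector by the nearby column of $V_n$. Set all other blocks to zero, and call the result $\mathbf B_n$.

By (5) and (6), blocks not assigned to $n$ contribute at most $\eta^2/3$ to $\|\mathbf A_n-\mathbf B_n\|^2$. Open blocks contribute at most $\eta^2/3$. Closed blocks contribute at most $N\eta'^2=\eta^2/3$. ∎

### B. Interpolation and Quadratic Majorants

The first lemma is a version of Bishop's peak-function argument.

**Lemma 3.** *Let $\mathcal U\subset\boldsymbol\Delta_r$ be nonempty and relatively open. Let $\Omega=-\Omega\subset\mathbb R$ be finite, and let $X_\omega\in\mathcal K(\omega)$ satisfy $X_{-\omega}=\overline{X_\omega}$. There is $\Delta\in\mathcal U$ with $\Delta(j\omega)$ arbitrarily close to $X_\omega$ for all $\omega\in\Omega$.*

*Proof.* For each $\eta>0$ there is a stable real-rational $\chi$ with $\chi(0)=1$, $\chi(\infty)=0$ and $\chi(j\mathbb R)$ within $\eta$ of $[0,1]$. To obtain it, approximate $(1+s)^{-a}$, with $a>0$ small, by a polynomial in $(1-s)/(1+s)$ and normalize.

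Take $\Delta_0\in\mathcal U$ and set

$$\Delta_b(s)=\Delta_0(s)+\sum_{\omega\in\Omega}\chi\Big(\frac{s-j\omega}{b}\Big)\big(X_\omega-\Delta_0(s)\big).$$

This function is stable and real-rational, and its frequency response lies in $\mathcal S$. As $b\downarrow0$, the response converges boundedly to $X_\omega$ on $\Omega$ and to $\Delta_0$ elsewhere.

Each summand tends uniformly to zero outside any neighborhood of its own frequency. Convexity and continuity of $\mathcal K$ therefore place $\Delta_b(j\nu)$ within $3k_1\eta$ of $\mathcal K(\nu)$ for all $\nu$, once $b$ is small. Thus $\Delta_b/(1+3k_1\eta/k_0)\in\boldsymbol\Delta_r$. Choose $\eta$ and then $b$ sufficiently small. ∎

For a complex vector $\zeta=\operatorname{col}(v,w,e,d)$, put $E\zeta=\operatorname{col}(v,w)$ and define

$$\psi(\omega,E\zeta)=-\kappa\min_{X\in\mathcal K(\omega)}|w-Xv|^2,\qquad \phi(\omega,\zeta)=\zeta^*Q\zeta+\psi(\omega,E\zeta).$$

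Multiplying $\zeta$ by $a\in\mathbb C$ multiplies both functions by $|a|^2$. Both are unchanged under $(\omega,\zeta)\mapsto(-\omega,\bar\zeta)$. Extend them to matrices by summing over columns, and set

$$\Psi(\omega,F)=\sup_{WW^*=I}\psi(\omega,FW),$$

$$\Phi(\omega,F)=\sup_{WW^*=I}\phi(\omega,FW)=\operatorname{tr}F^*QF+\Psi(\omega,EF).$$

Here $W$ may have any finite number of columns. These functions are suprema of quadratic forms of norm at most $c=\|Q\|+\kappa(1+k_1^2)$. Hence

$$|\phi(\omega,F)-\phi(\omega,F')|\le c\,(|F|+|F'|)\,|F-F'|, \tag{7}$$

and likewise for $\psi,\Psi,\Phi$. The same bound holds for $J_\Delta$ in the $\mathcal L_2$ norm. All four functions are uniformly continuous in $\omega$, uniformly for bounded $|F|$.

**Lemma 4.** *For each $\epsilon>0$ there is $C_\epsilon$ with the following property. Given $\omega$ and a matrix $F$ with $n_v+n_w$ rows, some Hermitian $\Theta$ satisfies*

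$$\|\Theta\|\le C_\epsilon,\qquad \zeta^*\Theta\zeta\ge\psi(\omega,\zeta)\ \text{ for all }\zeta,\qquad \operatorname{tr}F^*\Theta F\le\Psi(\omega,F)+\epsilon|F|^2 .$$

*If $F$ is measurable in $\omega$, then $\Theta$ can be chosen measurable.*

*Proof.* If $F'F'^*=FF^*$, polar decomposition gives $[F'\ 0]=FW$ with $WW^*=I$. Thus $\Psi(\omega,F)=\bar\psi(FF^*)$, where

$$\bar\psi(Z)=\sup\{\psi(\omega,F'):F'F'^*=Z\}.$$

This function is positively homogeneous and superadditive, hence concave. It satisfies $-\kappa\operatorname{tr}Z\le\bar\psi(Z)\le0$.

Normalize $|F|=1$, and let $\Theta$ be a supergradient at the interior point $Z_\eta=FF^*+\eta I$. By homogeneity, $\operatorname{tr}\Theta Z\ge\bar\psi(Z)$ for all $Z\ge0$, with equality at $Z_\eta$. So $\Theta$ majorizes $\psi$, and $\Theta\ge-\kappa I$. Moreover,

$$\eta\operatorname{tr}(\Theta+\kappa I)\le\operatorname{tr}\big((\Theta+\kappa I)Z_\eta\big)\le\kappa\operatorname{tr}Z_\eta ,$$

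which bounds $\Theta$ in terms of $\eta$. Applying (7) to $[F\ \ \sqrt\eta I]$ and $[F\ \ 0]$ gives

$$\operatorname{tr}F^*\Theta F=\bar\psi(Z_\eta)-\eta\operatorname{tr}\Theta\le\Psi(\omega,F)+O(\sqrt\eta),$$

uniformly in $\omega$ and $F$. Choose $\eta$ small.

After adding a small multiple of $I$, we may take $\Theta$ from a fixed countable dense set. Selecting the first admissible element gives a measurable choice. ∎

### C. From Pulse Trains to Multipliers

**Proposition 5.** *Under the hypotheses of Theorem 1, let $z^1,\dots,z^m\in\mathcal Z$ and $Z=[z^1\cdots z^m]$. Then $\int_{\mathbb R}\Phi(\omega,\hat Z(\omega))\,d\omega\le0$.*

*Proof.* Fix $\epsilon\in(0,1)$ and take pulses $p^i$ from Definition 1. Put $b=1+\max_i\|z^i\|$. For $N\ge m$, let $p^i=0$ when $i>m$, and set $Y=[p^1\cdots p^N]$. Fix $P\ge P_0$ and write $\omega_n=2\pi n/P$.

*Step 1: one schedule.* Consider a schedule $(i,\tau)$, and let $\vartheta$ be the fraction of points $h$ with $i(h)\le m$. We claim that

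$$\Sigma:=\frac1P\sum_{n\in\mathbb Z}\sum_\xi\phi\big(\omega_n,\hat Y(\omega_n)\tilde a_n(\xi)\big)\le3cb\,\epsilon\,\vartheta. \tag{8}$$

The series converges absolutely by Parseval's identity. The periodic signal

$$z_h(t)=\sum_{k\in\mathbb Z}p^{i(h)}\big(t-kP-P\tau(h)/2\pi\big)$$

has Fourier coefficients $P^{-1}\hat Y(\omega_n)a_n(h)$.

We switch slowly among these signals. Choose coordinates $h_a$ on the cube and rationally independent numbers $\lambda_a>0$. For $\nu>0$, define $h(t)$ by $(-1)^{h_a(t)}=\operatorname{sgn}\cos(\nu\lambda_at)$, and put

$$z(t)=z_{h(t)}(t)=\sum_\xi \mathbb E_h[z_h(t)\xi(h)]\;\xi(h(t)).$$

Each factor $\xi(h(t))$ is a product of square waves. Its frequencies are $\nu\sum_ak_a\lambda_a$, where $k_a$ is odd for coordinates occurring in $\xi$ and zero otherwise. Different characters therefore have disjoint frequency sets. Nontrivial characters have mean zero, so $h(t)$ is equidistributed.

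Fix $\eta>0$. Replace each periodic factor $\mathbb E_h[z_h\xi(h)]$ by a Fourier partial sum. Then replace each square wave by a Fejér mean, which is bounded by one. For sufficiently high orders, chosen independently of $\nu$, this gives a real trigonometric polynomial $z^\flat=\sum_\omega\zeta_\omega\exp(j\omega t)$ with

$$\limsup_{T\to\infty}T^{-1}\|(z-z^\flat)_T\|^2\le\eta^2 .$$

For small $\nu$, different pairs $(n,\xi)$ contribute different frequencies, which tend to $\omega_n$ as $\nu\to0$. The corresponding coefficients are scalar multiples of $P^{-1}\hat Y(\omega_n)\tilde a_n(\xi)$. For each retained pair, the squared moduli of these scalars have a sum tending to one with the Fejér order. Increasing the orders if necessary, and then taking $\nu\le\eta^2$ small, we obtain

$$\sum_\omega\phi(\omega,\zeta_\omega)\ge\Sigma/P-\eta .$$

At each of these finitely many frequencies, choose a minimizer $X_\omega$ in the definition of $\psi$. We may take $X_{-\omega}=\overline{X_\omega}$, using convexity at $\omega=0$. A stable rational system driven by a truncated trigonometric polynomial has transients whose energy is bounded in $T$. Lemma 3 therefore gives $\Delta\in\mathcal U$ with

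$$\lim_{T\to\infty}T^{-1}J_\Delta\big((z^\flat)_T\big)\ge\Sigma/P-2\eta. \tag{9}$$

Now retain from $(z)_T$ only those pulses whose slot of length $P$ lies in $[0,T]$ and within an interval where $h(t)$ is constant. This removes energy $O(\nu T+1)$. What remains is a train as in Definition 1, with $L\le(\vartheta+o(1))T/P$ pulses of index at most $m$.

By (4) and (7), $J_\Delta$ is at most $3cb\epsilon L$ on this train. Comparison with (9) gives $\Sigma\le3cb\epsilon\vartheta+O(\eta)$, with a constant independent of $\eta$, $\nu$ and $\Delta$. This proves (8).

*Step 2: a design.* Fix $K$ and $\eta\in(0,1)$. For each $1\le n\le K$, choose a nearly optimal $W$ with $m$ rows in the definition of $\Phi$ for the first $m$ columns of $\hat Y(\omega_n)$. For $N$ large, pad it with zero columns and complete its rows to a unitary $V_n$. Then

$$\phi(\omega_n,\hat Y(\omega_n)V_n)\ge\Phi(\omega_n,\hat Y(\omega_n))-\eta .$$

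Take the design from Proposition 2. We have $\mathbf B_n\mathbf B_n^*=V_n\operatorname{diag}(\mu_l)V_n^*$ with $|\mu_l-1|\le3\eta$. By homogeneity,

$$\phi(\omega_n,\hat Y\mathbf B_n)=\sum_l\mu_l\,\phi(\omega_n,\hat YV_n\mathbf e_l).$$

Together with (7), this yields

$$\phi(\omega_n,\hat Y(\omega_n)\mathbf A_n)\ge\Phi(\omega_n,\hat Y(\omega_n))-\eta-6c\eta|\hat Y(\omega_n)|^2 .$$

Conjugation gives the same bound for $-K\le n\le-1$. For all other $n$, the left side is at least $-c|\hat Y(\omega_n)|^2$.

Sum (8) over the $N$ schedules. Their fractions $\vartheta$ sum to $m$, since $\mathbb E_h[A_0A_0^*]=I$. Letting $\eta\to0$ and then $K\to\infty$ gives

$$\frac1P\sum_{n\ne0}\Phi(\omega_n,\hat Y(\omega_n))-\frac cP|\hat Y(0)|^2\le3cbm\,\epsilon .$$

As $P\to\infty$, the left side tends to $\frac1{2\pi}\int\Phi(\omega,\hat Y)\,d\omega$. Indeed, the integrand is continuous and bounded in modulus by $c|\hat Y|^2$. The tails of the Riemann sums are controlled by the identity $P^{-1}\sum_n|\hat Y(\omega_n)|^2=\frac1{2\pi}\int|\hat Y|^2$. Finally, let $\epsilon\to0$ and use (7). ∎

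*Proof of Theorem 1.* Let $\mathcal P$ be the set of measurable Hermitian $\Pi$ that are bounded by $C_\epsilon$ and majorize $\psi(\omega,\cdot)$ almost everywhere. It is convex and weak-* compact. Each function

$$\ell_z(\Pi)=\langle z,Qz\rangle+\sigma_\Pi(z)-\epsilon\|z\|^2$$

is affine and weak-* continuous.

Given a finite list in $\mathcal Z$, apply Lemma 4 with $F=E\hat Z(\omega)$. By Proposition 5, the resulting $\Pi\in\mathcal P$ satisfies $\sum_i\ell_{z^i}(\Pi)\le0$. Lists may contain repetitions. Hence $\min_{\mathcal P}\sum_it_i\ell_{z^i}\le0$ for all rational convex weights $t_i$, and by continuity for all convex weights.

The minimax theorem gives $\Pi\in\mathcal P$ with $\ell_{z^i}(\Pi)\le0$ for each $i$. Compactness then gives one $\Pi$ that works for all of $\mathcal Z$.

Averaging $\Pi(\omega)$ with $\overline{\Pi(-\omega)}$ preserves $\mathcal P$ and every $\ell_z$. Since $\psi$ vanishes when $w=Xv$ with $X\in\mathcal K(\omega)$, the result belongs to $\boldsymbol\Pi$. ∎

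## IV. Exact Robust Contraction Analysis

### A. Problem Statement

We close the loop around (1) by

$$w=\Delta v+r,\qquad\Delta\in\boldsymbol\Delta. \tag{10}$$

The additive input $r$ is standard in the definition of feedback stability. Here it also acts as a reference, so that every nominal trajectory can occur in closed loop.

**Assumption 2.** The functions $f,g$ are $C^1$ and vanish at the origin. Their Jacobians are bounded on $\{|x|\le R\}\times\mathbb R^{n_u}$ for each $R$. The matrix $f_x(0,0)$ is Hurwitz.

**Assumption 3.** The map $u\mapsto(x,y)$ takes $\mathcal L_2$ into $\mathcal L_2$ and has finite incremental gain $\gamma$.

Assumption 3 holds for contracting systems. In particular, both assumptions hold for a contracting polynomial system $\dot x=f_0(x)+Bu$ with $f_0(0)=0$ and linear outputs.

Under Assumptions 2 and 3, Gronwall's inequality and dominated convergence show that (2) gives the directional derivative of $u\mapsto(x,y)$ in $\mathcal L_2[0,T]$, for each $T$. Consequently $\|\operatorname{col}(\delta_x,\delta_y)\|\le\gamma\|\delta_u\|$.

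**Definition 2.** The loop is *incrementally stable* if (1), (10) has a unique solution $w\in\mathcal L_2$ for each $(r,d)\in\mathcal L_2$, and $(r,d)\mapsto w$ is causal with finite incremental gain $\beta(\Delta)$. Its *performance* $\alpha(\Delta)$ is the supremum, over fixed $r$, of the incremental gain of $d\mapsto e$.

We call $\alpha>0$ *certified* if there are $\Pi\in\boldsymbol\Pi$ and $\epsilon>0$ such that

$$\sigma_\Pi(\delta_z)+\|\delta_e\|^2-\alpha^2\|\delta_d\|^2\le-\epsilon\|\delta_z\|^2\qquad\text{for all }\delta_z\in\delta\mathcal B. \tag{11}$$

This is the differential IQC test of [3] in input-output form, with all valid multipliers allowed. It is convex in $(\Pi,\alpha^2,\epsilon)$.

### B. Necessary and Sufficient Conditions

**Lemma 6.** *Let Assumption 2 hold. If $(x,y)\in\mathcal L_2$ for every $u\in\mathcal L_2$, then $\mathcal B$ is concatenable. Under Assumption 3, so is $\delta\mathcal B$.*

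*Proof.* For $\mathcal B$, use the state $\mathbf x=x$ and the input $u$. For $\delta\mathcal B$, use $\mathbf x=(x,\delta_x)$ and $(u,\delta_u)$. Write $z$ for the generated signal in either case. A quadratic Lyapunov function for $f_x(0,0)$ gives

$$|\mathbf x(t)|+|z(t)|\le C\exp(-\lambda t)\,|\mathbf x(0)|$$

for some $\lambda>0$, when the input is zero and $\mathbf x(0)$ is small.

The state generating $z^i$ lies in $\mathcal L_2$, so it is arbitrarily small at arbitrarily late times $T_i$. Switch the input off at such a time, and put $p^i=(z^i)_{T_i}$. The state at $T_i$ and the signal in $\mathcal L_2[0,T_i]$ depend continuously on the initial state.

Hence there are a ball $U$ about zero and $P_0\ge\max_iT_i$ with the following property. From any initial state in $U$, the $i$th truncated input produces a signal within $\epsilon$ of $p^i$, and the state lies in $U$ for all $t\ge P_0$.

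Start these inputs at the times $t_k$. By induction, the state is in $U$ at every $t_k$. The errors on the successive disjoint intervals add in square, which gives $\epsilon\sqrt L$. ∎

**Theorem 7.** *Under Assumptions 1–3, the following are equivalent.*

*(i) The loop is incrementally stable for every $\Delta\in\boldsymbol\Delta$.*

*(ii) The loop is incrementally stable for every $\Delta\in\boldsymbol\Delta_r$, and $\sup_{\boldsymbol\Delta_r}\beta(\Delta)<\infty$.*

*(iii) Some $\alpha$ is certified.*

*When these conditions hold,*

$$\inf\{\alpha:\alpha\text{ is certified}\}=\sup_{\Delta\in\boldsymbol\Delta_r}\alpha(\Delta)=\sup_{\Delta\in\boldsymbol\Delta}\alpha(\Delta). \tag{12}$$

*Proof.* For $\delta_z\in\delta\mathcal B$, write $\delta_r=\delta_w-\Delta\delta_v$.

*Sufficiency.* This direction is a homotopy argument of the kind used in [1], [15]. By (3) and (11), there is $\kappa$, independent of $\Delta$, with

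$$\tfrac\epsilon2\|\delta_z\|^2+\|\delta_e\|^2\le\alpha^2\|\delta_d\|^2+\kappa\|\delta_r\|^2. \tag{13}$$

Suppose first that the loop is incrementally stable. Along a line segment of inputs $(r,d)$, the signal $z$ traces a Lipschitz curve in a Hilbert space. This curve is differentiable almost everywhere and is the integral of its derivative. Since $G$ is Lipschitz, the derivative belongs to $\delta\mathcal B$. Integrating the bounds from (13) gives $\alpha(\Delta)\le\alpha$ and $\beta(\Delta)\le\beta_*$, with $\beta_*$ independent of $\Delta$.

Now fix $\Delta\in\boldsymbol\Delta$. Suppose the loop with $\tau\Delta$ is incrementally stable, with solution map $W_\tau$. The loop with $\tau'\Delta$ is equivalent to

$$w=W_\tau\big(r+(\tau'-\tau)\Delta v(w,d),\,d\big).$$

The right side is a contraction in $w$ if $\beta_*k_1\gamma|\tau'-\tau|<1$. Its fixed point is unique, causal and Lipschitz in $(r,d)$. The previous paragraph restores the bound $\beta_*$. Starting at $\tau=0$, we reach $\tau=1$ in finitely many steps.

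Thus (iii) implies (i) and (ii), and every certified $\alpha$ bounds $\alpha(\Delta)$ on $\boldsymbol\Delta$.

*Necessity.* Let the loop with $\Delta$ be incrementally stable. Every nominal trajectory solves (10) with $r=w-\Delta v$. Apply the truncated closed-loop bounds to the trajectories with inputs $u$ and $u+s\delta_u$, changing $r$ and $d$ one at a time to estimate $e$. Divide by $s$, let $s\to0$, and then let $T\to\infty$. On $\delta\mathcal B$ this gives

$$\|\delta_z\|^2\le k\big(\|\delta_r\|^2+\|\delta_d\|^2\big), \tag{14}$$

$$\|\delta_e\|\le\alpha(\Delta)\|\delta_d\|+\gamma\beta(\Delta)\|\delta_r\|, \tag{15}$$

where $k$ depends only on $\beta(\Delta)$ and $\gamma$.

Under (ii), one $k$ works on all of $\boldsymbol\Delta_r$. Under (i), consider for each integer $k$ the set of $\Delta$ for which (14) holds on $\delta\mathcal B$. These sets are closed and cover the closure of $\boldsymbol\Delta_r$, which is complete. By Baire's theorem, one $k$ works on a nonempty relatively open subset of $\boldsymbol\Delta_r$.

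In either case, apply Lemma 6 and Theorem 1 to the form $2\|\delta_z\|^2-2k\|\delta_d\|^2$, with $\kappa=2k$ and $\epsilon=1/2$. This gives (11) with $\alpha^2=2k$, proving (iii).

*Exact performance.* Let $\alpha>\sup_{\boldsymbol\Delta_r}\alpha(\Delta)$. By (ii), (14), (15) and Young's inequality, there are $\epsilon,\kappa>0$ with

$$\|\delta_e\|^2-\alpha^2\|\delta_d\|^2+2\epsilon\|\delta_z\|^2\le\kappa\|\delta_r\|^2$$

on $\delta\mathcal B$, for all $\Delta\in\boldsymbol\Delta_r$. Theorem 1 gives (11), and (12) follows. ∎

The schedules only select and shift trajectories, and never change their amplitudes. The argument therefore applies directly to the nonlinear trajectories as well.

**Theorem 8.** *Let Assumptions 1 and 2 hold, and let $u\mapsto(x,y)$ have finite gain on $\mathcal L_2$. Suppose that for every $\Delta\in\boldsymbol\Delta$ the loop has a unique solution in $\mathcal L_{2e}$, depending causally on $(r,d)\in\mathcal L_{2e}$. The following are equivalent.*

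*(i) The map $(r,d)\mapsto w$ has finite gain for every $\Delta\in\boldsymbol\Delta$.*

*(ii) This gain is uniformly bounded over $\boldsymbol\Delta_r$.*

*(iii) For some $\alpha,\epsilon>0$ and $\Pi\in\boldsymbol\Pi$, inequality (11) holds with $\mathcal B$ in place of $\delta\mathcal B$.*

*In that case, the infimum of the $\alpha$ in (iii) equals the infimum of those $\alpha$ for which $\|e\|\le\alpha\|d\|+C\|r\|$ holds with one constant $C$ for all $\Delta\in\boldsymbol\Delta_r$.*

*Proof.* Each $z\in\mathcal B$ is a closed-loop solution. Finite gain therefore gives (14) for $z$ itself, and the stated performance bound replaces (15). The necessity and performance arguments above then apply unchanged.

Conversely, (iii) gives (13) on $\mathcal B$. Every loop of finite gain thus has gain at most some fixed $\beta_*$ and satisfies the performance bound. Suppose the loop with $\tau\Delta$ has finite gain. Solutions of the loop with $\tau'\Delta$ then obey

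$$\|(w)_T\|\le\beta_*\|(r,d)_T\|+\beta_*k_1\gamma|\tau'-\tau|\,\|(w,d)_T\|,$$

where $\gamma$ is the nominal gain. Finite gain propagates from $\tau=0$ to $\tau=1$ in steps of fixed length. ∎

### C. Scalings and Rational Multipliers

**Corollary 9.** *Let $\mathcal K(\omega)$ be the set of block diagonal contractions with one or two full complex blocks, and let Assumptions 2 and 3 hold. Then $\alpha$ is certified if and only if there are scalar $D_i$ with $D_i^{\pm1}\in\mathbb H_\infty$ such that*

$$\operatorname{diag}(D_1I,D_2I,I)\circ G\circ\operatorname{diag}(D_1^{-1}I,D_2^{-1}I,\alpha^{-1}I)$$

*has incremental gain less than one. For one block, $D_2$ is omitted. In the setting of Theorem 8, the same holds for the ordinary test and the ordinary gain.*

*Proof.* We use the complex S-lemma [16]: if a Hermitian form is nonnegative wherever two Hermitian forms $q_1,q_2$ are, and both $q_i$ are positive at some common point, then it majorizes $\lambda_1q_1+\lambda_2q_2$ for some $\lambda_i\ge0$.

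Apply it to $\Pi(\omega)$ with $q_i=|v_i|^2-|w_i|^2$. Taking $w=0$ shows that $\lambda_i\le\|\Pi(\omega)\|$. At the cost of an arbitrarily small multiple of $I$, the $\lambda_i(\omega)$ can be chosen even, bounded away from zero, and measurable as in Lemma 4.

Let $D_i$ be outer with $|D_i(j\omega)|^2=\lambda_i(\omega)$. Then (11) shows that the scaled system has differential gain less than one. Integration along line segments gives the incremental bound.

Conversely, differentiating the scaled bound gives (11) with the multiplier $\sum_i|D_i|^2q_i$. For the ordinary gain, omit the differentiation and integration. ∎

In this case robust performance reduces, without loss, to the gain of a system with no uncertainty. With three uncertainty blocks and a performance channel, scalings can be conservative even for LTI systems [6], so the general multipliers of Theorem 7 are needed.

State-space tests require rational multipliers. These suffice when $G$ is contracting and $v$ rolls off at high frequency.

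**Proposition 10.** *In Theorem 7, Theorem 8 or Corollary 9, suppose also that $G$ is contracting and that $v=C_vx$, where $C_vf$ has bounded Jacobian. Then $\Pi$ and the $D_i$ can be taken real-rational, with the same $\alpha$.*

*Proof.* We write the proof for $\mathcal B$. For $\delta\mathcal B$, keep $u$ fixed and use $\delta_u,\delta_x,\delta_z$ instead. Each step consumes an arbitrarily small part of the margin $\epsilon$. By (3), after adding $\eta I$ we may assume that $\Pi$ majorizes $\psi$, for some $\kappa>\eta$.

*Continuity.* For $I_a=[a,a+T)$, let $z_a\in\mathcal B$ be generated by the input $u\mathbf 1_{I_a}$. Contraction gives

$$\|z_a-z\mathbf 1_{I_a}\|^2\le C\big(|x(a)|^2+|x(a+T)|^2\big).$$

Apply (11) to $z_a$, integrate over $a\in\mathbb R$ and divide by $T$. Since $\|x\|\le\gamma\|z\|$, replacing $z_a$ by $z\mathbf 1_{I_a}$ costs $O(T^{-1/2})\|z\|^2$.

By Plancherel's identity in $a$, the result is (11) with $\Pi$ convolved with the Fejér kernel of width $1/T$. This multiplier is continuous. Since $\psi$ is uniformly continuous in $\omega$, adding $\eta I$ restores the majorization for large $T$.

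*High frequencies.* For large $C'$, the constant matrix $\Pi_\infty=\operatorname{diag}(C'I,-(\kappa-\eta)I)$ majorizes $\psi$ at every frequency. Since $\psi\ge-\kappa|w|^2$, we have

$$\Pi_\infty-\Pi(\omega)\le\operatorname{diag}(C'I,\eta I).$$

Replace $\Pi$ by $\Pi_\infty$ for $|\omega|\ge\Omega+1$, interpolating convexly on $\Omega\le|\omega|\le\Omega+1$. The hypothesis on $v$ gives $\|\dot v\|\le C\|z\|$. The cost is therefore at most $(\eta+C'C^2/\Omega^2)\|z\|^2$, which is small for large $\Omega$.

*Approximation.* The multiplier is now continuous on $\mathbb R\cup\{\infty\}$. Approximate it within $\eta$ by a real-rational Hermitian function, and add $\eta I$.

In Corollary 9, a partition of unity now gives continuous positive even weights $\lambda_i$, with arbitrarily small further loss. Approximate them by positive even rational functions and take spectral factors. ∎

## V. Illustrative Examples

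The first example shows that the scalings must depend on frequency. Let $\|\Delta\|_\infty\le1$, $a>0$ and

$$v=aW_2\sin(W_1w+d),\qquad W_1=\frac1{s+1},\qquad W_2=\frac{2\Omega s}{(s+\Omega)^2}.$$

Take $w=0$, $d=\Omega t$ and $\delta_w=1$ on a long interval. Then $\delta_v$ approaches $a\cos\Omega t$, so the incremental small-gain theorem requires $a<\sqrt2$. On the other hand, $\|W_1W_2\|_\infty\le2/\Omega$. The scaling $D=W_1+\eta$, with $\eta$ small and $\alpha$ large, therefore certifies every $a<\Omega/2$.

The second example uses necessity to find an exact margin. Two independent scalar uncertainties of norm at most one are coupled by

$$v=\frac a2\begin{bmatrix}\theta+\sin\theta\\\theta-\sin\theta\end{bmatrix},\qquad\theta=w_1+w_2 .$$

The Jacobian is $a\operatorname{col}(p,1-p)\,[1\ \ 1]$, where $p=(1+\cos\theta)/2$. Each frozen linearization has return difference $1-a(p\Delta_1+(1-p)\Delta_2)$, so all of them are robustly stable for $a<1$.

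Because the coupling is memoryless, $\delta\mathcal B$ is invariant under time dilation. If weights $\lambda_i(\omega)$ satisfy the test, so do $\lambda_i(b\omega)$ for all $b>0$, with the same margin. Average over $\log b$ in growing intervals and take a weak-* limit. The limiting weights are even and dilation invariant, hence constant. Corollary 9 thus reduces to

$$a^2\max_{0\le p\le1}\big(\lambda_1p^2+\lambda_2(1-p)^2\big)\big(\lambda_1^{-1}+\lambda_2^{-1}\big)<1 .$$

The least value of the left side is $2a^2$. Hence the loop is incrementally stable for all admissible LTI uncertainties if and only if $a<1/\sqrt2$.

## VI. Conclusion

For stable time-invariant nonlinear systems and the convex classes of LTI uncertainty considered here, frequency-dependent IQCs lose nothing. The differential test gives the exact worst-case incremental gain, and the ordinary test characterizes robust stability of well-posed loops. Any conservatism in an LMI implementation comes from restricting the multiplier or the storage function.

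When no level is certified, the proof gives an uncertainty in $\mathbb H_\infty$ for which stability fails, and it rules out a uniform gain bound over rational uncertainties. It does not give a single rational uncertainty that causes exponential divergence. Whether one always exists after slightly enlarging the uncertainty set remains open.
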